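# How Many Tensors Make the Finite Minimax Problem with Tensor Structure Solvable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many tensors the finite minimax problem with tensor structure needs in order to have bounded level sets. We consider $l$ independent Gaussian tensors of a fixed, sufficiently large order $m$, and let the dimension tend to infinity. For tensors with independent entries, let $\beta$ be the larger root of $2^\beta=e\beta\sqrt{m-1}$, so that $\beta\sim\frac12\log_2m$. With high probability, the problem is unbounded below if $l\le\beta-\beta^{-1/10}$, and it has bounded level sets if $l\ge\beta+\beta^{-1/10}$. This gives the exact number of tensors needed for a set of orders of density one. The proof locates the feasibility threshold for random homogeneous polynomial inequalities of large degree, with an additive error that vanishes as the degree grows. For symmetrized Gaussian tensors, the threshold is exponentially larger, namely $\frac m2\big(1+O(\ln\ln m/\ln m)\big)$.

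**Key Words:** finite minimax problem; tensor structure; bounded level set; random polynomial inequalities; symmetric tensor

## 1. Introduction

The finite minimax problem with tensor structure was introduced by Hao, Du and Chen [1]. Its form is

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\max_{1\le i\le l,\ 1\le j\le n}\big\{(\mathcal A^ix^{m-1})_j-|x_j|-b^i_j\big\},\tag{1.1}$$

where $\mathcal A^1,\dots,\mathcal A^l$ are real $m$-th order $n$-dimensional tensors, $b^i\in\mathbb R^n$, and

$$(\mathcal Ax^{m-1})_j=\sum_{i_2,\dots,i_m=1}^na_{ji_2\dots i_m}x_{i_2}\cdots x_{i_m}.$$

In [1], a three-term conjugate gradient method is applied to the smoothing function

$$\tilde F(x,t)=t\ln\sum_{i,j}\exp\frac{(\mathcal A^ix^{m-1})_j-\sqrt{x_j^2+t}-b_j^i}{t},\qquad t>0.\tag{1.2}$$

Its convergence is proved under the assumption, called (A1) there, that the initial level set is bounded. Each additional tensor can only increase $F$. It is therefore natural to ask how many typical tensors are needed before (A1) holds and (1.1) has a solution. For $m\ge3$, this is governed by the sign of

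$$\nu=\min_{\|x\|=1}\max_{i,j}(\mathcal A^ix^{m-1})_j,\tag{1.3}$$

that is, by the feasibility of $nl$ homogeneous polynomial inequalities in $n$ variables.

Several related feasibility problems have been studied. In [2, 3], it was shown that $N$ Gaussian linear inequalities in $n$ variables cease to have a nonzero solution at $N/n=2$. Linear inequalities with a negative margin were treated in [4], and vertex counts for continuous constraint problems in [5]. In [6], the expected number of real solutions of a square system of Gaussian polynomial equations was computed, and in [7] this number was shown to concentrate in high dimension. In [8], satisfiability bounds were given for Gaussian equations with a constant term; they agree to leading order for a family of large degree. Arrangements of random hypersurfaces in fixed dimension were studied in [9]. The maximum of a single Gaussian form on the sphere was analyzed in [10]. As far as we know, the threshold for proportionally many nonlinear homogeneous inequalities has not been determined, either for independent forms or for the rows of symmetric tensors.

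We consider two models. A *general Gaussian tensor* has independent $N(0,1)$ entries. Averaging over the last $m-1$ indices does not change $\mathcal Ax^{m-1}$, so this model also covers the semi-symmetric tensors used in [1]. A *symmetric Gaussian tensor* is the average of a general one over all permutations of its $m$ indices.

For every sufficiently large fixed $m$ and $n\to\infty$, we prove that the threshold for $l$ is

$$\tfrac12\log_2m+\log_2\log_2m+\log_2\tfrac e2+\epsilon_m\quad\text{(general)},\qquad \tfrac m2\Big(1+O\big(\tfrac{\ln\ln m}{\ln m}\big)\Big)\quad\text{(symmetric)},$$

where the first expression is determined up to an error $\epsilon_m$ that tends to zero as $m\to\infty$.

The proofs use some known ideas. The second moment method was applied to random equations in [7]. Counting clusters of solutions instead of single solutions comes from random $k$-SAT [11]. Correcting an approximate solution with successive blocks of unused variables is due to Kim and Roche [12].

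Throughout this paper, $d=m-1$, $\|\cdot\|$ is the Euclidean or operator norm, $S$ is the unit sphere of $\mathbb R^n$, and $\mu$ is its uniform probability measure. Vector inequalities, positive parts $v_+$ and additions of scalars to vectors are componentwise. The constants $C$ and those in $O(\cdot)$ are absolute. We first fix $m$ larger than an absolute constant and then let $n\to\infty$. The notations $o(\cdot)$ and "w.h.p." (with probability tending to one) refer to this limit in $n$.

Section 2 contains the two threshold theorems and their proofs. Section 3 compares them with some deterministic examples. Section 4 gives concluding remarks.

## 2. The number of tensors needed for bounded level sets

### 2.1. A criterion and some Gaussian estimates

**Lemma 2.1** Let $m\ge3$, and let $b^1,\dots,b^l$ and $t>0$ be arbitrary. If $\nu>0$, then $F$ and $\tilde F(\cdot,t)$ have bounded level sets and attain their minima. If $\nu<0$, then both are unbounded below.

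**Proof.** We have $F-\sqrt t\le\tilde F(\cdot,t)\le F+t\ln(nl)$. With $\bar b=\max|b^i_j|$, homogeneity gives $F(x)\ge\nu\|x\|^d-\|x\|-\bar b$. If $z$ attains (1.3), then $F(sz)\le\nu s^d+\bar b$ for $s>0$. Both claims follow, since $d\ge2$. □

**Lemma 2.2** Let $g$ and $g'$ be standard Gaussian vectors.

(a) Let the coordinates of $X_s\in\mathbb R^N$ be independent copies of a continuous centered Gaussian process $\xi_s$, indexed by a subset of the ball of radius 2 in $\mathbb R^k$. Suppose that $\|\xi_s\|_{L^2}\le\sigma$ and $\|\xi_s-\xi_{s'}\|_{L^2}\le K\sigma\|s-s'\|$, where $K\ge2$. Then, for $t\ge0$,
$$\mathbb P\Big(\sup_s\|X_s\|>C\sigma(\sqrt{k\ln K}+\sqrt N+t)\Big)\le e^{-t^2}.$$

(b) For a set $B$ of positive measure, put $\ell(B)=\sqrt{-2\ln\mathbb P(g\in B)}$. Then $|\ell(B+h)-\ell(B)|\le\|h\|$.

(c) Suppose that $g,g'$ are jointly Gaussian with $\|\mathbb E\,gg'^{\top}\|\le\rho\le1$. If $g\in B$ and $g'\in B'$ both have probability at least $e^{-\Lambda n}$, then
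$$\mathbb P(g\in B,\ g'\in B')\le e^{2\Lambda\rho n}\,\mathbb P(g\in B)\,\mathbb P(g'\in B').$$

(d) If $q$ is the inner product of two independent uniform unit vectors of $\mathbb R^k$, then $\mathbb E\exp(k|q|^3/8)\to1$ as $k\to\infty$.

**Proof.** (a) Apply Dudley's bound and the Borell–TIS inequality [13] to $\langle\lambda,X_s\rangle$. Then take a union bound over a $1/2$-net of at most $5^N$ unit vectors $\lambda$.

(b) By a change of measure and Hölder's inequality, for $0<\theta<1$,
$$\mathbb P(g\in B+h)\le\mathbb P(g\in B)^{1-\theta}e^{(1/\theta-1)\|h\|^2/2}.$$
If $0<\|h\|<\ell(B)$, take $\theta=\|h\|/\ell(B)$ to get $\ell(B+h)\ge\ell(B)-\|h\|$. Otherwise this bound is trivial. Now exchange $B$ and $B+h$.

(c) Nelson's hypercontractive inequality [14] bounds the left side by $(\mathbb P(g\in B)\mathbb P(g'\in B'))^{1/(1+\rho)}$.

(d) The density of $s=\sqrt k\,q$ converges to the normal density and is at most $Ce^{-s^2/4}$ for $k\ge6$. Since $k|q|^3=|s|^3/\sqrt k\le s^2$, dominated convergence applies. □

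We also use two elementary facts. A cap of fixed angular radius $\varphi<\pi/2$ in $S$ has measure $(\sin\varphi)^ne^{o(n)}$. If $\xi$ is a centered normal variable of variance at most $\sigma^2$, then

$$\mathbb E(\xi-t)_+^2\le\sigma^2e^{-t^2/(2\sigma^2)},\qquad t\ge0.\tag{2.1}$$

### 2.2. The threshold for general tensors

Let $p=(p_1,\dots,p_N)$ consist of independent centered Gaussian forms with $\mathbb E\,p_j(x)p_j(y)=\langle x,y\rangle^d$. The rows of $l$ independent general Gaussian tensors give the case $N=nl$. Define

$$\psi(\alpha)=\ln(e\alpha\sqrt d)-\alpha\ln2,$$

and let $\beta$ be its larger zero. For large $m$, we have $\ln d\le2\beta$, and $-1\le\psi'\le-1/2$ on $[\beta-2,\beta+2]$. We set

$$\Delta=\beta^{-1/10},\qquad\delta=\beta^{-1/9},\qquad r=\beta^{-5/6},\qquad\kappa=\delta/\beta.$$

In the lemmas of this subsection, $N/n\to\alpha$ with $|\alpha-\beta|\le2$.

For $x\in S$ and $u\perp x$ with $\|u\|\le1$, write

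$$p(x+u/\sqrt d)=p(x)+G_xu+R_x(u),\tag{2.2}$$

where $G_xu$ is the term linear in $u$. In an orthonormal basis containing $x$, the three terms involve disjoint sets of coefficients. Hence $p(x)$, $G_x$ and $R_x(\cdot)$ are independent, and $(p(x),G_x)$ is a standard Gaussian $N\times n$ matrix. The coordinates of $R_x(u)$ are independent, with variance $(1+\|u\|^2/d)^d-1-\|u\|^2\le\|u\|^4$.

Let $x[u]\in S$ be the normalization of $x+u/\sqrt d$. Normalizing multiplies (2.2) by a number in $[1/2,1]$. Thus, for a vector $\zeta$ and a scalar $h>0$,

$$p(x+u/\sqrt d)\le\zeta-h\quad\Longrightarrow\quad\big(p(x[u])+h/4\big)_+\le(\zeta-h/2)_+.\tag{2.3}$$

**Lemma 2.3** There is an event $\mathcal E$ of probability at least $1-2e^{-2N}$ on which, for all $x,y\in S$,

$$\|R_x(u)\|\le C\beta^{-7/6}\sqrt n\quad\text{if }u\perp x,\ \|u\|\le r,\tag{2.4}$$

$$\|p(x)-p(y)\|\le C\beta^{-3/2}\sqrt n\quad\text{if }\sqrt d\,\angle(x,y)\le\beta^{-2}.\tag{2.5}$$

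**Proof.** The coordinates of the two processes have standard deviations at most $r^2$ and $\beta^{-2}$, respectively. They are $Cd^2$-Lipschitz in $L^2$ as functions of $(x,u)$ and $(x,y)$. Apply Lemma 2.2(a) with $k=2n$, $K=d^3$ and $t=\sqrt{2N}$, and use $\ln d\le2\beta$. □

For a scalar $h$, let $B_x(h)$ be the event that some $u\perp x$ with $\|u\|<r$ satisfies $p(x)+G_xu<h$.

**Lemma 2.4** For $|h|\le\kappa$,
$$n^{-1}\ln\mathbb P(B_x(h))=\psi(\alpha)+\ln(r/\sqrt d)+O(\delta)+o(1).$$
In particular, $\mathbb P(B_x(h))\ge2^{-N}$ for large $n$.

**Proof.** Note that $\psi(\alpha)+\ln(r/\sqrt d)=\ln(e\alpha r)-\alpha\ln2$, and that $\alpha r$ is of order $\beta^{1/6}$. So the second claim follows from the first.

Let $h=0$. The $N$ hyperplanes $\{u:(p(x)+G_xu)_j=0\}$ in $x^\perp$ are almost surely in general position. The number of regions they cut in an open ball equals the number of subfamilies, including the empty one, whose intersection meets the ball. This classical formula [15] follows by adding the hyperplanes one at a time.

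For $1\le k\le n-1$, the squared distance from the origin to the intersection of $k$ given hyperplanes has the law $\chi^2_k/\chi^2_{n-k}$, with independent numerator and denominator. By symmetry, all $2^N$ sign vectors are equally likely to occur in the ball. Therefore

$$\mathbb P(B_x(0))=2^{-N}\sum_{k=0}^{n-1}\binom Nk P_k,\qquad P_0=1,\quad P_k=\mathbb P(\chi_k^2<r^2\chi^2_{n-k}).\tag{2.6}$$

The number $P_{n-1}$ is the measure of two caps of radius $\arctan r$. Also, $n^{-1}\ln\binom N{n-1}=\ln(e\alpha)+O(1/\beta)+o(1)$. Thus the last term of (2.6) gives the lower bound.

For the upper bound, Chernoff's inequality with $\lambda=k/(nr^2)$ gives

$$P_k\le(1+\lambda)^{-k/2}(1-\lambda r^2)^{-(n-k)/2}\le r^k\Big(\frac nk\Big)^{k/2}\Big(\frac n{n-k}\Big)^{(n-k)/2}\le r^k\sqrt{(n+1)\binom nk}.$$

Moreover, $\binom Nk\le(eN/n)^k\binom nk$. Hence the sum in (2.6) is at most

$$\sqrt{n+1}\sum_k\binom nk^{3/2}\Big(\frac{eNr}n\Big)^k\le\sqrt{n+1}\,\Big(1+\Big(\frac{eNr}n\Big)^{2/3}\Big)^{3n/2}=(e\alpha r)^ne^{O(\delta)n+o(n)},$$

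because $(\beta r)^{-2/3}=\delta$.

Finally, passing from $0$ to $h$ translates the event by a vector of norm at most $\kappa\sqrt N$. By (2.6), $\mathbb P(B_x(0))\ge2^{-N}$. So Lemma 2.2(b) shows that the logarithm of the probability changes by $O(\kappa N)=O(\delta n)$. □

**Lemma 2.5** If $\alpha=\beta+\Delta$, then w.h.p. no $z\in S$ satisfies $p(z)\le0$.

**Proof.** Suppose that $\mathcal E$ holds and $p(z)\le0$. If $\angle(x,z)<\arctan(r/\sqrt d)$, then $z=x[u]$ with $\|u\|<r$, and $p(x)+G_xu\le-R_x(u)$. By (2.4), at most $s=\lceil C\delta n\rceil$ coordinates of $-R_x(u)$ are at least $\kappa$, since $\beta^{-7/3}/\kappa^2=\delta$.

Let $U_x$ be the event that $B_x(\kappa)$ holds after deleting some $s$ of the forms. We have shown that

$$\mu\{x:U_x\text{ holds}\}\ge\exp\big(n(\ln(r/\sqrt d)+O(\delta)+o(1))\big).$$

On the other hand, $\binom Ns\le e^{O(\delta\ln\beta)n}$. Applying Lemma 2.4 to $N-s$ forms, we get

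$$\mathbb P(U_x)\le\exp\big(n(\psi(\alpha)+\ln(r/\sqrt d)+O(\delta\ln\beta)+o(1))\big).$$

By Markov's inequality, the probability that $\mathcal E$ holds and $z$ exists is at most $\exp(n(\psi(\alpha)+O(\delta\ln\beta)+o(1)))$. This tends to zero for large $m$, because $\psi(\alpha)\le-\Delta/2$ and $\delta\ln\beta/\Delta\to0$ as $\beta\to\infty$. □

We call $z\in S$ *good* if $\|(p(z)+\kappa/4)_+\|\le\beta^{-10}\sqrt n$. The next proof uses the fact that clusters of good points are much smaller than the balls in Lemma 2.4. Each cluster therefore contributes almost the same volume of centers $x$.

**Lemma 2.6** If $\beta-1\le\alpha\le\beta-\Delta/2$, then w.h.p. a good point exists.

**Proof.** Put $B_x=B_x(-\kappa)$ and $\gamma=\mathbb P(B_x)\ge2^{-N}$. We use the projective distance $D(x,y)=\sqrt d\arccos|\langle x,y\rangle|$. Since $\cos\varphi\le e^{-\varphi^2/2}$ on $[0,\pi/2]$,

$$|\langle x,y\rangle|^d\le e^{-D(x,y)^2/2}.\tag{2.7}$$

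*Step 1. A linearized solution gives a good point.* On $B_x$, choose a witness $u_x$ as a measurable function of $(p(x),G_x)$, and put $z_x=x[u_x]$. Then $D(x,z_x)\le r$. Given $(p(x),G_x)$, the coordinates of $R_x(u_x)$ are independent centered normal variables of variance at most $r^4$. By (2.1),

$$\mathbb E\|(R_x(u_x)-\kappa/2)_+\|^2\le Nr^4e^{-\beta^{10/9}/8}\le\tfrac12\beta^{-20}n.$$

Chebyshev's inequality and (2.3) give $\mathbb P(z_x\text{ is good}\mid B_x)\to1$.

*Step 2. Clusters are small.* Let $T_x$ be the event that any two good points $z,z'$ within distance $\beta+1$ of $x$ satisfy $D(z,z')<\delta r$.

The set $\{z:D(x,z)\le\beta+1\}$ has a net of angular mesh $\beta^{-2}/\sqrt d$ with at most $\beta^{Cn}$ points. If $\mathcal E$ holds and $T_x$ fails, then by (2.5) there are net points $y,y'$ with

$$D(y,y')\ge\delta r/2,\qquad\|p(y)_+\|\le\sqrt n/\beta,\qquad\|p(y')_+\|\le\sqrt n/\beta.\tag{2.8}$$

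Fix $y,y'$ with $D(y,y')\ge\delta r/2$. By (2.7), the correlation of $\xi=p_j(y)$ and $\xi'=p_j(y')$ is at most $e^{-(\delta r)^2/8}\le\cos(\delta r/4)$. Thus $\mathbb P(\xi\le0,\xi'\le0)\le\frac12-\frac{\delta r}{8\pi}$. Since $\beta\delta r=\beta^{1/18}$ is large,

$$\mathbb E\,e^{-\beta^2(\xi_+^2+\xi_+'^2)}\le\frac12-\frac{\delta r}{8\pi}+\frac1{\sqrt{1+2\beta^2}}\le\frac12\Big(1-\frac{\delta r}{20}\Big).$$

By Markov's inequality, (2.8) has probability at most $e^{2n}2^{-N}e^{-N\delta r/20}$. Here $N\delta r$ is of order $\beta^{1/18}n$, which dominates $n\ln\beta$. A union bound and Lemma 2.3 give $\mathbb P(T_x^c)=o(2^{-N})=o(\gamma)$.

*Step 3. The second moment.* Put $B'_x=B_x\cap\{z_x\text{ is good}\}\cap T_x$ and $Z=\int\mathbf 1_{B'_x}\,d\mu(x)$. Steps 1 and 2 give $\mathbb EZ=(1-o(1))\gamma$. We split $\mathbb EZ^2$ into two cases.

*Case (i): $D(x,y)\le\beta$.* On $B'_x\cap B'_y$, we have $D(z_x,z_y)<\delta r$, and hence $D(y,z_x)\le(1+\delta)r$. These pairs contribute at most $\gamma M$, where $M$ is the measure of two caps of radius $(1+\delta)r/\sqrt d$. By Lemma 2.4 and $\psi(\alpha)\ge\Delta/4$,

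$$M/\gamma\le\exp\big(n(-\psi(\alpha)+O(\delta)+o(1))\big)\to0.$$

*Case (ii): $D(x,y)>\beta$.* Put $q=\langle x,y\rangle$. Differentiating $\langle x,y\rangle^d$ shows that the cross-covariance of $(p(x),G_x)$ and $(p(y),G_y)$ has norm at most

$$(1+2\sqrt d+d)|q|^{d-2}\le4de^{-\beta^2/4}|q|^3,$$

where we used (2.7). Lemma 2.2(c), with $\Lambda=2\beta$, gives $\mathbb P(B_x\cap B_y)\le\gamma^2e^{n|q|^3/8}$. By Lemma 2.2(d), these pairs contribute at most $(1+o(1))\gamma^2$.

Therefore $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$. □

**Lemma 2.7** If $\alpha=\beta-\Delta$, then w.h.p. some $z\in S$ satisfies $p(z)<0$.

**Proof.** Reserve the last $\lfloor n/\beta^2\rfloor$ variables, and restrict $p$ to the others. The limiting ratio of forms to variables is then $\alpha/(1-\beta^{-2})\in[\beta-1,\beta-\Delta/2]$. By Lemma 2.6, w.h.p. there is a good point $z_0$, chosen as a function of this restriction.

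Put $s_*=\lceil\ln\ln n\rceil$. Among the reserved variables, take disjoint blocks of sizes $k_s=\lfloor2^{-s-1}n/\beta^2\rfloor$ for $0\le s\le s_*$. Define

$$\kappa_s=4^{-s-1}\kappa,\qquad\eta_s=16^{-s}\beta^{-10}\sqrt n,\qquad\theta_s=4\beta\,2^{s/2}\eta_s/\sqrt n.$$

For large $n$, we have $2\eta_s/\sqrt{k_s}\le\theta_s\le1$ and $\kappa_s/\theta_s\ge\beta2^s$.

Suppose that $z_s$ is supported on the variables preceding block $s$, and is determined by the restriction of $p$ to them. Suppose also that $v=(p(z_s)+\kappa_s)_+$ satisfies $\|v\|\le\eta_s$. This holds for $s=0$. If $v=0$, we are done.

Otherwise, condition on that restriction. The restriction $G$ of $G_{z_s}$ to block $s$ is a standard Gaussian $N\times k_s$ matrix. The remainder $R_{z_s}$ on this block is independent of $G$ and of the conditioning. Put

$$\hat v=v/\|v\|,\qquad w=G^\top\hat v,\qquad u=-\|v\|\,w/\|w\|^2,\qquad z_{s+1}=z_s[u].$$

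Except with probability $e^{-k_s/C}$, we have $\|w\|\ge\sqrt{k_s}/2$, and so $\|u\|\le\theta_s$. Then

$$p(z_s+u/\sqrt d)=p(z_s)-v+\zeta\le\zeta-\kappa_s,\qquad\zeta=(I-\hat v\hat v^\top)Gu+R_{z_s}(u).\tag{2.9}$$

The matrix $(I-\hat v\hat v^\top)G$ is independent of $w$. Hence, given $w$, the vector $\zeta$ is centered Gaussian with covariance at most $2\theta_s^2I$. By (2.1), (2.3) and Gaussian concentration, except with probability $e^{-\sqrt n/2}$,

$$\|(p(z_{s+1})+\kappa_{s+1})_+\|\le\|(\zeta-\kappa_s/2)_+\|\le\sqrt2\,\theta_s\big(\sqrt N\,e^{-\beta^24^s/32}+n^{1/4}\big)\le\eta_{s+1}.$$

The last inequality holds for large $\beta$ and $n$, since $2^{s_*}=O(\ln n)$. The failure probabilities of all steps sum to $o(1)$.

At the last step,
$$\mathbb P\big(\max_j\zeta_j\ge\kappa_{s_*}\big)\le Ne^{-\beta^24^{s_*}/4}\to0,$$
because $4^{s_*}\ge(\ln n)^{\ln4}$. So (2.9) gives $p(z_{s_*+1})<0$ w.h.p. □

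Now we give the first main result.

**Theorem 2.1** There is an absolute constant $m_0$ with the following property. Fix $m\ge m_0$, and let $\beta$ be the larger root of $2^\beta=e\beta\sqrt{m-1}$. Let $p$ consist of $N$ independent centered Gaussian forms with covariance $\langle x,y\rangle^{m-1}$, and let $n\to\infty$.

(i) If $N\le(\beta-\beta^{-1/10})n$, then w.h.p. $p(z)<0$ for some $z\in S$.

(ii) If $N\ge(\beta+\beta^{-1/10})n$, then w.h.p. no $z\in S$ satisfies $p(z)\le0$.

In particular, let $\mathcal A^1,\dots,\mathcal A^l$ be independent general Gaussian tensors. If $l\le\beta-\beta^{-1/10}$, then w.h.p. (1.1) and (1.2) are unbounded below for all $b^i$ and $t$. If $l\ge\beta+\beta^{-1/10}$, then w.h.p. they have bounded level sets and attain their minima for all $b^i$ and $t$.

**Proof.** In (i), add independent forms and use Lemma 2.7. In (ii), delete forms and use Lemma 2.5. For $N=nl$, these statements say that $\nu<0$ and $\nu>0$, respectively. Lemma 2.1 completes the proof. □

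**Corollary 2.1** For a sequence of independent general Gaussian tensors, let $l_n$ be the least $l$ such that the first $l$ tensors give $\nu>0$. For every $m$ in a set of natural density one, $\mathbb P(l_n=\lceil\beta\rceil)\to1$ as $n\to\infty$.

**Proof.** By Theorem 2.1, the conclusion holds for $m\ge m_0$ unless $\beta$ is within $\beta^{-1/10}$ of an integer $k$. Since $m-1=4^\beta/(e\beta)^2$, the exceptional orders for $k$ lie in an interval of length $O(k^{-1/10}d_k)$ around $d_k+1$, where $d_k=4^k/(ek)^2$. The numbers $d_k$ grow geometrically, so the exceptional orders have density zero. □

### 2.3. The threshold for symmetric tensors

In this subsection, $\mathcal A^1,\dots,\mathcal A^l$ are independent symmetric Gaussian tensors, and $\varepsilon=1/\ln m$. Put

$$H_i(x)=\langle x,\mathcal A^ix^{m-1}\rangle,\qquad\Gamma_i(x)=\sqrt m\,\mathcal A^ix^{m-1}=\nabla H_i(x)/\sqrt m,$$

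and write $H=(H_i)_i$ and $\Gamma=(\Gamma_i)_i$. Then $\mathbb E\,H_i(x)H_i(y)=\langle x,y\rangle^m$. For $x\in S$, the vector $\Gamma_i(x)$ has covariance $I+d\,xx^\top$ and radial component $\sqrt m\,H_i(x)$. Hence

$$\Gamma_i(x)=g_i(x)+(\sqrt m-1)H_i(x)\,x,\tag{2.10}$$

where $g_i(x)$ is a standard Gaussian vector. The large radial term can make almost all rows of one tensor negative at once. This is why the threshold changes.

The first bound in the next lemma also follows from the finer results of [10]. We include a short proof.

**Lemma 2.8** If $l\le m$, then w.h.p., for all $x,y\in S$,
$$\|H(x)\|^2\le n(\ln m+C\ln\ln m),\qquad\|\Gamma(x)-\Gamma(y)\|\le m^3\sqrt n\,\|x-y\|.$$

**Proof.** Take an $\varepsilon/\sqrt m$-net of $S$ with at most $(3\sqrt m/\varepsilon)^n$ points. For fixed $t>0$, we have $\mathbb P(\chi_l^2>nt)=e^{-nt/2+o(n)}$. Hence w.h.p. $\|H\|^2\le n(2\ln(3\sqrt m/\varepsilon)+1)$ on the net.

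If $\|x-y\|\le\varepsilon/\sqrt m$, then $H_i(x)-H_i(y)$ has variance at most $\varepsilon^2$. By Lemma 2.2(a), with $k=2n$, $K=m^2$ and $t=\sqrt n$, w.h.p. all these increments of $H$ have norm at most $C\varepsilon\sqrt{n\ln m}$. This proves the first bound.

By Banach's theorem [16], the norm of $\mathcal A^i$ as a multilinear form equals $\max_S|H_i|$, which is at most $\sqrt{2n\ln m}$. A telescoping sum gives the second bound. □

**Lemma 2.9** If $C_0$ is a sufficiently large absolute constant and $l\ge\frac m2(1+C_0\ln\ln m/\ln m)$, then w.h.p. $\nu>0$.

**Proof.** By deleting tensors, we may assume that $m/2\le l\le m$. Let $\Phi$ be the standard normal distribution function, and define $c$ by $1-\Phi(c)=(\ln m)^4/m$. Then $c^2\ge2\ln m-C\ln\ln m$.

For $y\in S$, the set $J(y)=\{j:|y_j|\le(1+\varepsilon)/\sqrt n\}$ has at least $n(1-(1+\varepsilon)^{-2})\ge\varepsilon n$ elements. Call $i$ *deficient* at $y$ if fewer than $n/m$ indices $j\in J(y)$ satisfy $g_{ij}(y)\ge c$. The number of such indices is binomial, with mean at least $n(\ln m)^3/m$. By Chernoff's bound and independence over $i$,

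$$\mathbb P(\text{at least }\varepsilon l\text{ indices are deficient at }y)\le2^l\exp\Big(-\frac{\varepsilon ln(\ln m)^3}{8m}\Big)\le2^me^{-n(\ln m)^2/16}.$$

So w.h.p. fewer than $\varepsilon l$ indices are deficient at every point of a fixed $m^{-5}$-net of size at most $(3m^5)^n$.

Suppose that this event and the bounds of Lemma 2.8 hold, and that $\Gamma(z)\le0$ for some $z\in S$. A nearest net point $y$ satisfies $\|\Gamma(y)_+\|\le m^{-2}\sqrt n$. If $i$ is not deficient, then some $j\in J(y)$ has both $g_{ij}(y)\ge c$ and $\Gamma_{ij}(y)\le m^{-3/2}$. By (2.10),

$$\sqrt m\,|H_i(y)|\ge\frac{(c-m^{-3/2})\sqrt n}{1+\varepsilon}.$$

Summing the squares over at least $(1-\varepsilon)l$ indices, we obtain

$$\|H(y)\|^2\ge\frac{2l}m\,n(\ln m-C\ln\ln m).$$

This contradicts Lemma 2.8 when $C_0$ is large. □

**Lemma 2.10** If $C_0$ is a sufficiently large absolute constant and $l\le\frac m2(1-C_0\ln\ln m/\ln m)$, then w.h.p. $\nu<0$.

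**Proof.** Let $x_0=n^{-1/2}(1,\dots,1)^\top$. Let $S'$ be the unit sphere of $x_0^\perp$, with uniform probability measure $\mu'$. We look for a solution of $\Gamma(x)<0$ among the points

$$x(y)=ax_0+\varepsilon y,\qquad y\in S',\quad a=\sqrt{1-\varepsilon^2}.$$

*Step 1. The probability at one point.* Put $c=\sqrt{2\ln m}$ and $f=-\ln\Phi$. For all real $s$,
$$f(s)\le Ce^{c^2/2-cs}.$$
For $s\ge0$, this follows from $f(s)\le2e^{-s^2/2}$. For $s<0$, it follows from $f(s)\le C(1+s^2)$. Since $c^4\varepsilon^2/2=2$ and $c^2(1-a)\le1$, a standard normal variable $\xi$ satisfies
$$\mathbb Ef(ca-1/c+c\varepsilon\xi)\le C/m.$$

Represent $y$ as the normalized projection of a standard Gaussian vector onto $x_0^\perp$. By the law of large numbers and $|f'(s)|\le C(1+|s|)$, there is a set $S''\subset S'$ of measure $1-o(1)$ on which

$$\frac1n\sum_jf\big(ca-1/c+c\varepsilon\sqrt n\,y_j\big)\le\frac Cm.\tag{2.11}$$

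For $x=x(y)$, the vector $\Gamma_i(x)$ has the law of $g-\sqrt d\,\xi x$, where $g$ and $\xi$ are independent and standard. The event $\sqrt{d/n}\,\xi\in[c,c+1/n]$ has probability $e^{-c^2n/(2d)+o(n)}$. On this event, $\sqrt d\,\xi x_j\ge ca-1/c+c\varepsilon\sqrt n\,y_j$ for all $j$ and large $n$. So (2.11) gives, uniformly for $y\in S''$ and large $n$,

$$\mathbb P\big(\Gamma(x(y))<0\big)\ge e^{-\Lambda_0n},\qquad\Lambda_0=\frac lm(\ln m+C).\tag{2.12}$$

*Step 2. Removing the common correlation.* Write $H_i=H_i^-+H_i^+$, where $H_i^-$ collects the terms of degree at most 4 in the variables of $x_0^\perp$. The two parts are independent. Let $\Gamma=\Gamma^-+\Gamma^+$ be the corresponding decomposition.

At the points $sx_0+v$ and $s'x_0+v'$, with $v,v'\perp x_0$, the part of degree $k$ has covariance $\binom mk(ss')^{m-k}\langle v,v'\rangle^k$. Put $q=\langle y,y'\rangle$ and $\lambda_k=\binom mka^{2(m-k)}\varepsilon^{2k}$. Differentiate once in each argument. We find that this part contributes a matrix of norm at most

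$$4m\varepsilon^{-2}\lambda_k|q|^{(k-2)_+}\le m^2\lambda_k|q|^{(k-2)_+}$$

to the cross-covariance of $\Gamma_i(x(y))$ and $\Gamma_i(x(y'))$.

It follows that the covariance of $\Gamma^-(x(y))$ has norm at most $5m^6(1-\varepsilon^2)^{m-4}\le m^{-10}$. Consequently, the covariance of $\Gamma^+(x(y))$ is at least $I/2$.

For $k\ge5$, we have $|q|^{k-2}\le32|q|^3((1+|q|)/2)^k$. Summing against the binomial weights $\lambda_k$, we see that the standardized vectors $\Gamma^+(x(y))$ and $\Gamma^+(x(y'))$ have cross-covariance of norm at most

$$64m^2|q|^3e^{-m\varepsilon^2(1-|q|)/2}\le\frac{64|q|^3}{m^3}\qquad\text{if }1-|q|\ge\omega:=\frac{10(\ln m)^3}m.\tag{2.13}$$

*Step 3. Conditioning on $H^-$.* Define $W_y(h)=\mathbb P(\Gamma^+(x(y))+h<0)$. The left side of (2.12) equals $\mathbb E\,W_y(\Gamma^-(x(y)))$. By Step 2,

$$\mathbb P\big(\|\Gamma^-(x(y))\|>\sqrt n/m\big)\le e^{-mn}=o(e^{-\Lambda_0n}).\tag{2.14}$$

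Hence, for $y\in S''$, some $h$ with $\|h\|\le\sqrt n/m$ has $W_y(h)\ge\frac12e^{-\Lambda_0n}$. Since the covariance of $\Gamma^+(x(y))$ is at least $I/2$, Lemma 2.2(b) gives

$$W_y(h)\ge e^{-\Lambda n}\quad\text{for all }\|h\|\le\sqrt n/m,\qquad\Lambda=\Lambda_0+1\le\tfrac12\ln m-\tfrac{C_0}2\ln\ln m+C.$$

*Step 4. The second moment.* Put

$$\Omega=\{y\in S'':\|\Gamma^-(x(y))\|\le\sqrt n/m\},\qquad Z=\int_\Omega\frac{\mathbf 1\{\Gamma(x(y))<0\}}{W_y(\Gamma^-(x(y)))}\,d\mu'(y).$$

Then $\mathbb E(Z\mid H^-)=\mu'(\Omega)$, and $\mu'(\Omega)\to1$ in probability by (2.14).

The pairs with $1-|q|<\omega$ contribute at most $e^{\Lambda n}(2\omega)^{n/2}e^{o(n)}$ to $\mathbb E(Z^2\mid H^-)$. This is $o(1)$ when $C_0\ge4$ and $m$ is large. By (2.13) and Lemma 2.2(c) and (d), the other pairs contribute at most $\mathbb E\,e^{(n-1)|q|^3/8}=1+o(1)$. Both bounds are uniform in $H^-$. Therefore

$$\mathbb P(Z>0)\ge\frac{\mathbb E\,\mu'(\Omega)^2}{1+o(1)}\to1.$$

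When $Z>0$, some $x(y)$ satisfies $\Gamma(x(y))<0$, so $\nu<0$. □

**Theorem 2.2** There are absolute constants $m_0$ and $C_0$ with the following property. Fix $m\ge m_0$ and $l$. Let $\mathcal A^1,\dots,\mathcal A^l$ be independent symmetric Gaussian tensors, and let $n\to\infty$.

(i) If $l\le\frac m2\big(1-C_0\frac{\ln\ln m}{\ln m}\big)$, then w.h.p. (1.1) and (1.2) are unbounded below for all $b^i$ and $t$.

(ii) If $l\ge\frac m2\big(1+C_0\frac{\ln\ln m}{\ln m}\big)$, then w.h.p. they have bounded level sets and attain their minima for all $b^i$ and $t$.

**Proof.** Combine Lemmas 2.1, 2.9 and 2.10. □

## 3. Examples

In this section, we compare the typical behavior with that of specially chosen tensors.

**Example 3.1** Each of the test problems 3.6–3.8 in [1] contains a third order tensor with rows

$$(\mathcal Ax^2)_j=s(x_1+\dots+x_n)^2+s'x_j^2.$$

The pairs $(s,s')$ are $(3,7)$, $(6,4)$ and $(2,4)$, respectively. This tensor alone gives $\nu>0$. By Lemma 2.1, these test problems satisfy (A1) whatever the other tensor is.

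**Example 3.2** Let $\mathcal I$ be the symmetric tensor with $(\mathcal Ix^{m-1})_j=x_j^{m-1}$. For odd $m$, the single tensor $\mathcal I$ gives $\nu>0$. For even $m$, the pair $\mathcal I,-\mathcal I$ gives $\nu>0$.

For even $m$, one tensor never suffices. Indeed, the projection of $\mathcal Ax^{m-1}$ onto the orthogonal complement of $(1,\dots,1)^\top$ is an odd map on $S$. By the Borsuk–Ulam theorem, all coordinates of $\mathcal Ax^{m-1}$ are equal at some $x\in S$. Replacing $x$ by $-x$ if necessary, we get $\nu\le0$.

Thus the least possible number of tensors is one or two for every order, with or without symmetry. The growth in Theorems 2.1 and 2.2 is a property of typical data.

## 4. Concluding remarks

For Gaussian tensors of large fixed order $m$ and growing dimension, we determined when the finite minimax problem with tensor structure has bounded level sets. General and semi-symmetric tensors require about $\frac12\log_2m$ tensors, and the exact number is known for a set of orders of density one. Symmetric tensors require about $m/2$. Below these thresholds, with high probability, the problem has no solution and the level set assumption of [1] fails for every initial point.

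The constant $m_0$ given by our proofs is very large, and the theorems make no claim about small orders such as $m=3$. The proofs also give no efficient method for finding a direction of unboundedness near the thresholds. These two questions remain for future work.
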